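# A Moment-Based Algorithm for Topology Verification in Natural Gas Networks with Finite-Sample Exactness Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**—Verifying the topology of a natural gas network by a generalized likelihood ratio test requires nonconvex maximum likelihood (ML) estimation over exponentially many topologies. Wang and Blum proposed a semidefinite relaxation and stated that it becomes exact when enough observations are taken. We show that this statement fails on a three-node network, and we prove a finite-sample theorem for a new relaxation of polynomial size. We assume bounded pressures, nonzero pressure drops, and a combinatorial condition on the sensor placement. One semidefinite program then returns the exact ML estimate over all topologies and flow directions with high probability. For $N$ nodes and uniformly bounded network and placement parameters, $O(\sqrt N)$ observations suffice. If the graph also has polynomial growth, $O(\log N)$ observations suffice, and this order is optimal in the worst case. For a given radial topology, the placement condition is equivalent to nonsingular Fisher information.

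**Index Terms**—Natural gas networks, generalized likelihood ratio test, moment relaxation, finite-sample performance.

## I. Introduction

The operator of a gas network chooses its controls from a stored description of which pipelines are in service. A fault or an attack can make that description wrong. Topology verification tests it against noisy readings of pressures, injections and flows. The natural tool is the generalized likelihood ratio test (GLRT), but the pipeline equations make its optimization problems nonconvex.

Several publications study convex relaxations of related problems. In [2], the authors relax an ML topology verification problem for electrical networks and analyze it asymptotically. In [3], the authors give conic relaxations for electrical state estimation that are exact for noiseless data under conditions on the line angles. The authors of [4] prove that the noiseless gas flow equations have at most one solution. They also give a mixed-integer relaxation, with guarantees for networks whose cycles do not overlap. The closest general result is [5], where the authors prove that the basic semidefinite relaxation remains exact under small noise, given a strictly convex objective or further regularity conditions. Their bounds measure noise in the Euclidean norm. Keeping that norm below a constant takes a number of observations proportional to the number of sensors.

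For gas topology verification, the only exactness statement we know is Theorem 2 of Wang and Blum [1]. It treats one topology at a time, with given flow directions. Proposition 1 below shows that it is false as stated. Our main result, Theorem 1, replaces it. Under Assumptions 1 and 2 and the placement condition of Definition 2, it goes beyond [1] and [5] in three ways.

1. It covers placements for which the objective is not strictly convex and the relaxation of [1] fails at arbitrarily small noise.
2. It is exact jointly over the undecided pipelines and all flow directions, without enumeration.
3. It bounds the required number of observations. For bounded parameters the bound is $O(\sqrt N)$, and on graphs of polynomial growth it has the optimal order $\log N$.

We use several known ideas. The relaxation combines moment constraints [6] with disjunctive convex hulls [7]. Its analysis uses the monotonicity argument for nonlinear networks [8], expressed through sector inequalities as in [9]. Two of our three placement rules adapt those of power domination [10]. The weighted norm estimate follows Combes and Thomas [11]; see [12] for related decay results in nonlinear programming. Entrywise error bounds were used to certify a different relaxation in [13].

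### A. Notation and organization

The Euclidean norm is $\|\cdot\|$, and $d(m,n)$ is the undirected graph distance between nodes, with all pipelines included. We write $a\lesssim b$ when $a\le\beta^Cb$, where $\beta\ge2$ comes from Assumption 1 and $C$ is an absolute constant.

Sections II and III give the model and the testing problem. Section IV presents the relaxation and the main theorem. Section V treats lower bounds and sensor placement, and Section VI concludes.

## II. Natural Gas Network Model

The network is a connected directed graph with nodes $0,\dots,N$ and pipelines $1,\dots,L$. Pressures satisfy $0\le p_n\le p_{\max}$. The rating $p_{\max}$ and the reference pressure $p_0$ are known. For a pipeline $l$ directed from $i$ to $j$, with compressor ratio $\alpha_l$ and characteristic value $c_l$, put

$$\pi_n=p_n^2,\qquad u_l=(\alpha_l\pi_i-\pi_j)/c_l.\tag{1}$$

A pipeline is *closed* if it is in service and *open* otherwise. Its flow $\phi_l$ satisfies

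$$u_l=\phi_l|\phi_l|\ \text{ if closed},\qquad \phi_l=0\ \text{ if open}.\tag{2}$$

The first relation is the Weymouth equation. The injection at node $n$ is

$$q_n=\sum_{l\text{ leaving }n}\phi_l-\sum_{l\text{ entering }n}\phi_l.\tag{3}$$

There are $L_C$ changeable pipelines, and the others are always closed. A *topology* $A$ specifies the status of every changeable pipeline. A *state* of $A$ is a vector $x=(p_1,\dots,p_N,\phi_1,\dots,\phi_L)$ satisfying (2) and the pressure bounds.

A *family* $\mathcal A$ is the set of topologies obtained by prescribing some changeable pipelines and leaving the rest *undecided*. A pipeline is *closed in* $\mathcal A$ if it is closed in every member, and *open in* $\mathcal A$ is defined likewise. A single topology is a family.

## III. Topology Verification

Let $A^*$ and $x^*$ be the true topology and state. Each of the quantities $p_n$, $q_n$ ($n\ge1$) and $\phi_l$ may carry one sensor. Sensor $k$ has independent Gaussian errors of variance $\sigma_k^2$. Multiplying its readings by $\sigma/\sigma_k$ gives

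$$v[t]=Mx^*+\nu[t],\qquad \nu[t]\sim\mathcal N(0,\sigma^2I),\qquad t=1,\dots,T_a.$$

Let $\bar v$ and $\bar\nu$ be the time averages.

**Assumption 1.** Every node meets at most $\beta$ pipelines, where $\beta\ge2$. The numbers $\alpha_l$, $c_l$, $p_{\max}$ and $\sigma/\sigma_k$ lie in $[1/\beta,\beta]$.

**Assumption 2.** We have $1/\beta\le p_n^*\le p_{\max}-1/\beta$ for $n\ge1$, and $|u_l^*|\ge1/\beta$ for all $l$.

Any network with interior pressures and nonzero drops satisfies both assumptions for some $\beta$. Our algorithm does not use $\beta$.

Under $A^*$, the pressures determine the state. Write $f(p)$ for the resulting value of $Mx$, and put $J=f'(p^*)$. The Fisher information for $p$ is $T_aJ^TJ/\sigma^2$.

Up to a constant, the log-likelihood is $-T_a\ell(x)/(2\sigma^2)$, where

$$\ell(x)=\|Mx-\bar v\|^2.$$

The *original ML* problem minimizes $\ell$ over all states of all topologies in $\mathcal A$. Denote its value by $\mu(\mathcal A)$.

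The operator believes that the topology is $A_{H_0}$, and tests $H_0:A^*=A_{H_0}$ against $H_1:A^*\ne A_{H_0}$. For each changeable $l$, let $\mathcal A_l$ be the family of topologies that differ from $A_{H_0}$ on pipeline $l$. The *Standard GLRT* with threshold $\rho$ decides $H_1$ when

$$\mu(A_{H_0})-\min_l\mu(\mathcal A_l)>2\sigma^2\ln\rho/T_a.\tag{4}$$

In [1], $\phi_l|\phi_l|$ is written as $\phi_l^2$, open pipelines satisfy $\phi_l^2=0$, and no pressure bounds are imposed. The loss and constraints are then linear in $X=(x,1)(x,1)^T$. Allowing every $X\succeq0$ with last diagonal entry one gives a relaxed value $\xi_0(A)$.

Theorem 2 of [1] asserts that this relaxation is exact once $T_a$ exceeds three quantities, each at most a constant times $\|\sum_t\nu[t]\|_\infty$. By the law of large numbers, that hypothesis holds with probability tending to one. The conclusion need not hold.

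**Proposition 1 (Failure of the basic relaxation).** Take a fixed pipeline $0\to1$ and a changeable pipeline $2\to1$, with $\alpha_l=c_l=1$. Let $p_0=p_2^*=\sqrt2$, $p_1^*=1$ and $p_{\max}=2$, and measure $p_1,p_2,q_1$. Let $A_{H_0}$ have both pipelines closed. As $T_a\to\infty$:

1. Under $H_0$, $\xi_0(A_{H_0})<\mu(A_{H_0})$ with probability at least $1/2-o(1)$.
2. Under $H_1$ and for fixed $\rho>1$, the detection probability of the Standard GLRT tends to one, while that of the test based on $\xi_0$ tends to zero.

Both claims also hold if $\mu$ is defined with the constraints of [1].

*Proof.* From the averaged readings, form $y_1=2-\bar p_1^2$, $y_2=\bar p_2^2-\bar p_1^2$ and $s=-\bar q_1$. Set

$$m_{1,2}=\tfrac12\big(s\pm(y_1-y_2)/s\big),\qquad t=y_1-m_1^2=y_2-m_2^2.$$

Let $a=(\bar p_1,\bar p_2,m_1,m_2,1)$ and $b=(0,0,1,-1,0)$. If $t>0$, then $X=aa^T+tbb^T$ is feasible and has zero loss. A state with zero loss would have $\phi_1+\phi_2=s$ and $\phi_l^2=y_l$. This forces $\phi_l=m_l$ and $t=0$. The unrelaxed minimum is attained, because the pressure readings bound the state. Thus $t>0$ implies $0=\xi_0(A_{H_0})<\mu(A_{H_0})$.

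Under $H_0$, $(y_1,y_2,s)\to(1,1,2)$. At this point $t=0$ and $\partial t/\partial s=-1$, so the delta method gives $\Pr(t>0)\to1/2$.

Under $H_1$, $(y_1,y_2,s)\to(1,1,1)$ and $t\to3/4$. The relaxed statistic is then nonpositive with probability tending to one. In contrast, $\mu(A_{H_0})$ tends to a positive constant and $\mu(A^*)\to0$. ∎

## IV. Moment-Relaxed GLRT

In Proposition 1, the relaxed flows fluctuate while the pressures stay fixed, although the Weymouth equation is strictly monotone. To retain monotonicity, we include products of flows with pressure drops.

Treat $z=(p,\pi,\phi)\in\mathbb R^{2N+L}$ as independent variables, so that $u_l$ and $q_n$ are affine in $z$. Let $Z\succeq0$ stand for $(1,z)(1,z)^T$, with first diagonal entry one. It defines a linear functional $\tilde E$ on quadratic polynomials in $z$, obtained by replacing each monomial with the corresponding entry of $Z$.

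With $R_l^2=\max(\alpha_l,1)p_{\max}^2/c_l\le\beta^4$, define the curves

$$\Gamma^{p}=\{(t,t^2):0\le t\le p_{\max}\},$$
$$\Gamma_l^{c}=\{(t,t|t|):|t|\le R_l\},\qquad \Gamma_l^{o}=\{(0,t):|t|\le R_l^2\}.$$

Let $\Gamma_l$ be $\Gamma_l^c$, $\Gamma_l^o$ or their union, according as $l$ is closed, open or undecided in $\mathcal A$.

**Definition 1 (Moment-relaxed ML).** Let $\Omega(\mathcal A)$ consist of the matrices $Z$ above with two properties:

- The moments of order at most two of each pair $(p_n,\pi_n)$ are those of a probability measure on $\Gamma^p$.
- The moments of order at most two of each pair $(\phi_l,u_l)$ are those of a probability measure on $\Gamma_l$.

The *relaxed ML* problem is

$$\xi(\mathcal A)=\min_{Z\in\Omega(\mathcal A)}\tilde E\,\ell(x).\tag{5}$$

The set $\Omega(\mathcal A)$ is compact. Its rank-one members correspond exactly to states, so $\xi\le\mu$.

Problem (5) is a semidefinite program. Each curve consists of at most three arcs, parametrized by polynomials of degree at most two. The required moments are therefore linear in one sequence $m_0,\dots,m_4$ per arc. By [14], such a sequence comes from a nonnegative measure on $[a,b]$ if and only if

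$$(m_{r+s})_{r,s=0}^2\succeq0,\qquad\big((a+b)m_{r+s+1}-m_{r+s+2}-ab\,m_{r+s}\big)_{r,s=0}^1\succeq0.$$

Thus (5) has one block of order $2N+L+1$ and $O(N+L)$ blocks of order at most three.

**Definition 2 (Resolving sensor placement).** Mark $p_0$, all measured pressures and flows, and the flows of pipelines open in $\mathcal A$. Then perform rounds of the following types, each using only marks from earlier rounds.

- **(a)** For every pipeline closed in $\mathcal A$ with two of $p_i,p_j,\phi_l$ marked, mark the third.
- **(b)** At every node with an injection sensor and exactly one unmarked incident flow, mark that flow.
- **(c)** Choose a set $U$ of nodes with injection sensors, and a set $F$ of pipelines that meet $U$ and are closed in $\mathcal A$. Mark all pressures in $U$, provided that:
  - every other pipeline meeting $U$ has a marked flow;
  - every endpoint of $F$ outside $U$ has a marked pressure;
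  - every node of $U$ has a path out of $U$ using at most $r$ pipelines, all in $F$;
  - there are weights $w_n\in[1,W]$ with $w_i=\alpha_lw_j$ for every $l\in F$ with both ends in $U$.

The *gain* of a round is $\beta$ for types (a) and (b), and $\beta W\min(\beta^r,N)$ for type (c). The family $\mathcal A$ is *resolved* if some sequence of rounds marks every pressure and flow. Its *index* $\Lambda$ is $\beta$ times the product of the gains in that sequence.

Section V gives broad classes of such placements. In Proposition 1, one round of (a) and one of (b) resolve the family of all topologies.

**Theorem 1 (Finite-sample equivalence of the relaxed ML to the original ML).** There is an absolute constant $C_0$ with the following property. Let Assumptions 1 and 2 hold, and let $\mathcal A\ni A^*$ be resolved with index $\Lambda$. Put

$$K=\Lambda^{C_0},\qquad V=\max_m\sum_{n=0}^Ne^{-d(m,n)/K}.$$

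Consider the statements:

1. The optimal $Z$ in (5) is unique, has rank one, and corresponds to a state $\hat x$ of $A^*$. In particular, $\xi(\mathcal A)=\mu(\mathcal A)=\ell(\hat x)$.
2. Every family $\mathcal A'\subset\mathcal A$ not containing $A^*$ satisfies $\mu(\mathcal A')\ge\xi(\mathcal A')\ge\ell(\hat x)+1/K$.

Both hold for every noise realization with

$$T_a\ge K\sqrt V\,\Big\|\sum_{t=1}^{T_a}\nu[t]\Big\|_\infty.\tag{6}$$

For $0<\epsilon<1$, both hold with probability at least $1-\epsilon$ if

$$T_a\ge K\sigma^2\big(\sqrt V+\ln(N/\epsilon)\big).\tag{7}$$

*Proof.* See Appendix A. ∎

Condition (6) has the form proposed in [1]. For bounded $\Lambda$ and $\sigma$ and fixed $\epsilon$, condition (7) asks for $O(\sqrt N)$ observations, since $V\le N+1$. Suppose also that the graph has *polynomial growth*, meaning that a fixed polynomial in $r$ bounds the size of every ball of radius $r$. Then $V$ is bounded and $O(\log N)$ observations suffice. This includes networks laid out in the plane with bounded pipeline lengths and bounded node density.

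The idea of the proof is as follows. Marking shows that any fluctuation of a relaxed solution is visible to the sensors and has a quadratic cost. Near the truth there is a stationary point of the likelihood whose residuals are all small. At that point, the possible benefit of a fluctuation is also quadratic, but with a smaller coefficient.

The same analysis gives a valid version of the theorem of [1] for its own relaxation.

**Corollary 1 (Exactness of the basic relaxation).** In Theorem 1 take $\mathcal A=\{A^*\}$. Suppose that $\phi_l^*>0$ on all closed pipelines, and that the corresponding columns of $M$ have Gram matrix at least $\tau I$, where $0<\tau\le1$. If $T_a$ is at least $\tau^{-2}$ times the right side of (7), then $\xi_0(A^*)=\ell(\hat x)$ with probability at least $1-\epsilon$.

*Proof.* See Appendix B. ∎

### A. An Efficient Topology Verification Algorithm

The *Moment-Relaxed GLRT* is (4) with $\xi$ in place of $\mu$. It solves $L_C+1$ semidefinite programs, whereas enumeration solves $2^{L_C}$.

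**Corollary 2 (Agreement of the tests).** Let Assumptions 1 and 2 hold, let the family of all topologies be resolved, and assume (7). With probability at least $1-\epsilon$, the Moment-Relaxed and Standard GLRTs make the same, correct decision for every threshold with $|\ln\rho|<T_a/(2K\sigma^2)$.

*Proof.* By Theorem 1, every family containing $A^*$ has $\xi=\mu=\ell(\hat x)$. Every other family has both values at least $\ell(\hat x)+1/K$. Hence both statistics are at most $-1/K$ under $H_0$ and at least $1/K$ under $H_1$. ∎

A sparse placement may resolve the topologies only one at a time. Enumeration then remains valid.

**Corollary 3 (Enumeration).** Suppose that every single topology is resolved, and that no state of a topology $A\ne A^*$ satisfies $Mx=Mx^*$. For fixed $\rho$, the Standard GLRT and the test with statistic $\xi(A_{H_0})-\min_{A\ne A_{H_0}}\xi(A)$ both decide correctly with probability tending to one as $T_a\to\infty$.

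*Proof.* See Appendix B. ∎

## V. Performance Limits and Sensor Placement

The logarithm in (7) is needed both for reliable testing and for exactness.

**Theorem 2 (Required number of observations).**

1. Let Assumptions 1 and 2 hold, with $L_C\ge1$ and $\epsilon\le1/4$. Suppose that, at pressures $p^*$, some test errs with probability at most $\epsilon$ under $A_{H_0}$ and under each single-pipeline change. Then
$$T_a\ge\frac{\sigma^2}{6\beta^6}\ln\frac{L_C}{8\beta\epsilon}.$$
2. There are networks with $N=3k$, $\sigma=1$, linear growth and bounded $\Lambda$ in which the family of all topologies satisfies $\Pr(\xi=\mu)\le(1-e^{-CT_a})^k$, for an absolute constant $C$.

*Proof.* 1) Switch one pipeline while keeping the pressures fixed. This changes at most three readings, each by at most $\beta R_l\le\beta^3$. Greedily choose $k\ge L_C/(2\beta)$ changeable pipelines with no common endpoints. Their mean shifts are orthogonal.

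Put $a=3\beta^6T_a/\sigma^2$. The likelihood ratios of these $k$ alternatives are independent under $H_0$, each with variance at most $e^a$. Their uniform mixture therefore has $\chi^2$-divergence at most $e^a/k$ from $H_0$. Each single alternative has Kullback–Leibler divergence at most $a/2$.

The sum of the two error probabilities of any test is at least $1-\frac12\sqrt{\chi^2}$ and at least $\frac12e^{-\mathrm{KL}}$ [15]. Hence $a\ge\ln k$ and $a\ge\ln(1/(4\epsilon))$. Adding these inequalities proves the claim.

2) Form $k$ cells, each with two supply nodes feeding a consumer through changeable pipelines with $\alpha_l=c_l=1$. Measure the three pressures and the consumer's injection with unit variance, and both flows with variance $\omega^{-2}$. Join node $0$ and one supply node per cell in a path of unmetered fixed pipelines with $\alpha_l=2$ and $c_l=1$. Take $p_{\max}=2$, true pressure $1$ at consumers and $\sqrt2$ elsewhere, and all pipelines closed. One round of (a) resolves the family, and the original ML separates over the cells.

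Suppose that one cell reports its true pressures, injection $-1/2$, and flows $1/2$. Those pressures allow only the injections $0,-1,-2$. By compactness, its unrelaxed loss is at least some $\delta>0$ independent of $\omega$.

In the relaxation, keep its pressures fixed and set

$$\tilde E\phi_1=\tilde E\phi_2=\tilde E\phi_1^2=\tilde E\phi_2^2=\tfrac14,\qquad\tilde E\phi_1\phi_2=-\tfrac18.$$

Each pipeline then has the moments of one that is closed with probability $1/4$. The covariance matrix is positive semidefinite, and $\phi_1+\phi_2$ has mean $1/2$ and variance zero. This choice is feasible together with any states in the other cells, and it costs $\omega^2/2$.

Fix $\omega^2=\delta$. The resulting gap persists on a ball of readings for the cell. Each cell falls in that ball independently, with probability at least $e^{-CT_a}$, and one such cell forces $\xi<\mu$. ∎

Next we describe placements that satisfy Definition 2.

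**Theorem 3 (Resolving placements).**

1. Suppose that the columns of $M$ for the flows not open in $\mathcal A$ are linearly independent. Suppose also that pipelines closed in $\mathcal A$ join every node to node $0$ or to a pressure sensor. Then $\mathcal A$ is resolved.
2. Let $U$ be the set of nodes $n\ge1$ without pressure sensors. Suppose that:
   - each node of $U$ has an injection sensor and a path out of $U$ of at most $r$ pipelines closed in $\mathcal A$;
   - $\alpha_l=1$ whenever both ends of $l$ lie in $U$;
   - the unmetered undecided pipelines avoid $U$ and form a forest, each tree having at most $k$ pipelines and at most one node without an injection sensor.

   Then $\mathcal A$ is resolved with $\Lambda\le\beta^{k+3}\min(\beta^r,N)$.
3. Let Assumptions 1 and 2 hold, and let the closed pipelines of $A^*$ form a forest. Then $\{A^*\}$ is resolved if and only if the Fisher information is nonsingular.

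Part 2 allows arbitrarily meshed networks. It includes the placement simulated in [1] whenever the changeable pipelines form a forest.

*Proof.* 1) Merge all nodes without injection sensors into one vertex. A cycle of unmarked flows would give a null vector of the stated columns, so these flows form a forest. Rule (b) removes its leaves until all flows are marked. Rule (a) then marks the pressures.

2) Apply (c) to $U$, with unit weights and all pipelines that meet $U$ and are closed in $\mathcal A$. One round of (a) marks the remaining closed flows. Each remaining tree has a leaf with an injection sensor, so $k$ rounds of (b) finish.

3) Resolution implies nonsingularity by (12) below. For the converse, apply the rules until no new mark is possible, and suppose that something is unmarked. By (a), some pressure is unmarked. We construct a null vector of $J$.

On a forest, positive weights with $w_i=\alpha_lw_j$ exist. In the variables $y_n=w_n\,d\pi_n$, each linearized closed flow is a positive multiple of $y_i-y_j$, as in a resistor network. Set $y=0$ at marked nodes.

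Define a *block* to be a component formed by unmarked nodes and the unmarked pipelines between them. For each block $B$, choose a nonzero potential $y^B$ supported on $B$ as follows.

- If no unmarked pipeline leaves $B$, take $y^B$ constant.
- Otherwise some node of $B$ lacks an injection sensor, since (c) does not apply. Inject a unit current there, using only unmarked pipelines and grounding the marked nodes.

In both cases, the net unmarked flow vanishes at every injection sensor in $B$.

By (a), a closed pipeline with a marked flow has either both or neither of its pressures marked. Hence $y=\sum_Bt_By^B$ changes no reading to first order if two kinds of homogeneous equations hold. First, $y_i=y_j$ on each marked closed pipeline between blocks. Second, the net flow is zero at each marked node that has an injection sensor and an unmarked pipeline.

By (a) and (b), each such node has at least two unmarked pipelines, all leading to blocks. Because the network is a forest, the incidence graph between blocks and equations is a forest in which each equation has degree at least two. Counting edges shows that there are fewer equations than blocks. A nonzero solution $(t_B)$ therefore exists. ∎

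On meshed networks, identifiability alone is not enough for any efficient method.

**Proposition 2 (Hardness for general placements).** Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm recovers the pressures to within $1/10$ from noiseless readings on arbitrary networks, with $\beta$ unrestricted. This holds even when the topology is known, exactly one state fits the readings, and its Fisher information is nonsingular.

*Proof.* Take a subset sum instance with positive integers $a_1,\dots,a_k$ and target $b$. Set $p_{\max}=14$ and all $\alpha_l=1$. For each $i$, join a source at pressure $13$ to a sink at pressure $12$ by two paths, each of two pipelines with $c_l=1$. Measure the source and sink pressures and their injections $\pm7$.

Let $s_i,t_i$ be the flows into the sink. They sum to $7$ and are at most $\sqrt{52}$, so both exceed $-1$. Each flow from the source is then less than $\sqrt{26}$. Those two flows also sum to $7$, so both are positive. It follows that $2<s_i<5$ and

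$$\sqrt{25-s_i^2}+\sqrt{25-(7-s_i)^2}=7.$$

By strict concavity the only roots are $3$ and $4$, and both are simple. This makes the Fisher information nonsingular.

Connect the middle node of the first path to a common hub at pressure $12$, using $c_l=a_i^{-2}$. This pipeline carries $a_is_i$. Connect node $0$, with $p_0=13$, to the hub using $c_l=1$. Measure the hub's pressure and an injection of $-(5+b+3\sum_ia_i)$.

The fitting states correspond exactly to solutions of $\sum_ia_i(s_i-3)=b$. The middle pressures $\sqrt{153}$ and $\sqrt{160}$ differ by more than $1/5$, so the algorithm would solve subset sum instances with a unique solution. Satisfiability reduces parsimoniously to subset sum. By [16], solving uniquely satisfiable instances in polynomial time implies $\mathrm{NP}=\mathrm{RP}$. ∎

## VI. Conclusions and Discussion

For resolving placements and states satisfying Assumptions 1 and 2, one semidefinite program computes the joint ML estimate of topology, flow directions and state with high probability. For bounded parameters and polynomial growth, the required number of observations has the optimal logarithmic order.

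Several questions remain. We have not optimized $C_0$, shown that the term $\sqrt V$ is necessary, or run numerical experiments. For wrong topologies we prove a gap that determines the decision, but we do not claim that the relaxed and original values coincide. States with zero pressure drop on a pipeline lie outside Theorem 1.

## Appendix A. The Proof of Theorem 1

Call a state $\hat x$ *regular* if $\hat p_n\ge1/(2\beta)$ for $n\ge1$ and $|\hat u_l|\ge1/(2\beta)$ for all $l$. Let $\hat z$ be its lift. For an affine function $g$, write

$$\Delta g=g(z)-g(\hat z),\qquad[g]=\tilde E(\Delta g)^2.$$

Since $Z\succeq0$, the Cauchy–Schwarz inequality holds for $\tilde E$ on affine functions. No constant hidden in $\lesssim$ depends on $C_0$, which is chosen last.

**Lemma 1.** There is an absolute constant $C_1$ such that, with $\kappa=\Lambda^{C_1}$, every regular state $\hat x$ of $A^*$ and every $Z\in\Omega(\mathcal A)$ satisfy

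$$\tilde E\|\Delta z\|^2\le\kappa\,\tilde E\|M\Delta x\|^2.\tag{8}$$

*Proof.* On $\Gamma^p$ we have $\Delta\pi_n=(p_n+\hat p_n)\Delta p_n$. For $l$ closed in $\mathcal A$, the secant slope $\Delta u_l/\Delta\phi_l$ on $\Gamma_l^c$ lies in $[|\hat\phi_l|/2,\,2R_l]$. Integrating against the measures of Definition 1 gives, for all $n$ and all such $l$,

$$[p_n]\lesssim[\pi_n]\lesssim[p_n],\qquad[\phi_l]\lesssim[u_l]\lesssim[\phi_l]\lesssim\tilde E(\Delta\phi_l\Delta u_l).\tag{9}$$

Let $S$ be $\tilde E\|M\Delta x\|^2$ plus the sum of $[\cdot]$ over the currently marked variables. Initially $S\lesssim\tilde E\|M\Delta x\|^2$. It suffices to show that each round multiplies $S$ by at most an absolute power of its gain.

For type (a), use (1) and (9). For type (b), use (3). In both cases, $[\cdot]$ of a newly marked variable is $\lesssim$ a sum of incident terms of $S$. Each term is used at most $\beta$ times, which proves the claim for these types.

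For type (c), let $\lesssim$ hide absolute powers of the gain. Put $g_n=w_n\Delta\pi_n$ on $U$ and $g_n=0$ elsewhere. For $l\in F$,

$$g_i-g_j=\gamma_l\Delta u_l+\zeta_l,\tag{10}$$

where

$$(\gamma_l,\zeta_l)=\begin{cases}(w_jc_l,\ 0),&i,j\in U,\\ (w_jc_l,\ -w_j\alpha_l\Delta\pi_i),&i\notin U,\\ (w_ic_l/\alpha_l,\ w_i\Delta\pi_j/\alpha_l),&j\notin U.\end{cases}$$

The $\zeta_l$ involve only marked pressures, so $\sum_F\tilde E\zeta_l^2\lesssim S$.

Let $\Phi=\sum_F[\phi_l]$ and $\Pi=\sum_U\tilde Eg_n^2$. Sum (10), with signs, along a shortest path in $F$ from each $n\in U$ out of $U$. Each path has length at most $\min(r,N)$, and each pipeline lies on at most $2\min(\beta^r,N)$ paths. Therefore $\Pi\lesssim\Phi+S$.

By (3), $\sum_ng_n\Delta q_n=\sum_l(g_i-g_j)\Delta\phi_l$. Substituting (10) gives

$$\sum_{l\in F}\gamma_l\Delta u_l\Delta\phi_l=\sum_{n\in U}g_n\Delta q_n-\sum_{l\in F}\zeta_l\Delta\phi_l-\sum_{l\notin F}(g_i-g_j)\Delta\phi_l.\tag{11}$$

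The injections here are measured, and every flow contributing to the last sum is marked. Applying $\tilde E$, (9) and Cauchy–Schwarz yields

$$\Phi\lesssim\sqrt S\,(\sqrt\Pi+\sqrt\Phi)\lesssim\sqrt{S(\Phi+S)}.$$

Thus $\Phi\lesssim S$, and $\sum_U[p_n]\lesssim\Pi\lesssim S$. ∎

Apply (8) with $\hat x=x^*$ and the rank-one matrix of the state with pressures $p^*+te$. Letting $t\to0$ gives

$$G:=J^TJ\succeq\kappa^{-1}I.\tag{12}$$

**Lemma 2.** Under (6), or with probability at least $1-\epsilon$ under (7), there is a regular state $\hat x$ of $A^*$ such that $\hat p$ is a stationary point of $\|f(p)-\bar v\|^2$ and

$$\|M\hat x-\bar v\|_\infty\lesssim\eta,\qquad\text{where }\eta\lesssim\kappa/\sqrt K.$$

*Proof.* Locate each nodal sensor at its node and each flow meter at the tail of its pipeline. A node then hosts at most $\beta+2$ sensors. For vectors indexed by nodes or sensors, define

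$$\|y\|_{s,*}=\max_o\Big(\sum_be^{-d(o,b)/K}|y_b|^s\Big)^{1/s},\qquad s=2,4,$$

where $o$ ranges over the nodes. We have $\|y\|_\infty\le\|y\|_{s,*}$ and $\|y\|_{4,*}^4\le\|y\|_\infty^2\|y\|_{2,*}^2$. Consequently $\|y\|_{4,*}\le\|y\|_{2,*}$.

On the cube $\|p-p^*\|_\infty\le1/(8\beta^4)$, the pressures are admissible and the states of $A^*$ are regular. There, the first and second partial derivatives of each $f_k$ are $\lesssim1$ in absolute value. Each $f_k$ depends only on pressures within distance one of sensor $k$.

*Step 1: the linearized problem.* The entries of $G$ are $\lesssim1$ in absolute value and vanish beyond distance two. For $D=\operatorname{diag}(e^{-d(o,b)/(2K)})$, bounding row and column sums gives $\|DGD^{-1}-G\|\lesssim1/K$. For large $C_0$ this is at most $1/(2\kappa)$. By (12), $\|DG^{-1}D^{-1}\|\le2\kappa$ for every $o$, and hence

$$\|G^{-1}y\|_{2,*}\le2\kappa\|y\|_{2,*}.\tag{13}$$

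*Step 2: the noise.* Put

$$e^1=G^{-1}J^T\bar\nu,\qquad\eta=\max(\|e^1\|_{4,*},\|\bar\nu\|_{4,*}).$$

Under (6), inequality (13) gives $\eta\lesssim\kappa\|\bar\nu\|_{2,*}\lesssim\kappa\sqrt V\|\bar\nu\|_\infty\le\kappa/K$.

For (7), note that $e^1$ and $\bar\nu$ are centered Gaussian vectors with covariance at most $s^2I$, where $s^2=\kappa\sigma^2/T_a$. For fixed $o$, the weighted fourth norm is 1-Lipschitz. By Jensen's inequality its mean is at most $s(3(\beta+2)V)^{1/4}$. A 1-Lipschitz function of such a vector exceeds its mean by $st$ with probability at most $e^{-t^2/2}$ [17]. A union bound over $2(N+1)$ events shows that, with probability at least $1-\epsilon$,

$$\eta^2\lesssim\frac{\kappa\sigma^2}{T_a}\big(\sqrt V+\ln(N/\epsilon)\big).\tag{14}$$

In both cases $\eta\lesssim\kappa/\sqrt K$.

*Step 3: the nonlinear problem.* Let $\delta(e)=f(p^*+e)-f(p^*)$. Stationarity at $p^*+e$ is equivalent to $e=e^1+G^{-1}Q(e)$, where

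$$Q(e)=J^T(Je-\delta(e))-(f'(p^*+e)-J)^T(\delta(e)-\bar\nu).$$

On the cube, Taylor's theorem gives

$$|Q_a(e)|\lesssim\sum_{d(a,b)\le2}e_b^2+\sum_{d(a,k)\le1}\bar\nu_k^2.$$

The weights change by a bounded factor over distance two. Squaring and summing therefore gives

$$\|Q(e)\|_{2,*}\lesssim\|e\|_{4,*}^2+\|\bar\nu\|_{4,*}^2.$$

For large $C_0$, the ball $\|e\|_{4,*}\le2\eta$ lies inside the cube. On this ball, (13) gives $\|G^{-1}Q(e)\|_{4,*}\le\beta^C\kappa\eta^2\le\eta$. The continuous map $e\mapsto e^1+G^{-1}Q(e)$ thus sends the ball into itself. Brouwer's theorem supplies a fixed point, and its residual $\delta(e)-\bar\nu$ has infinity norm $\lesssim\eta$. ∎

We now prove the theorem. Take $\hat x$ from Lemma 2, and let $(a,b)=2M^T(M\hat x-\bar v)$ be the gradient of $\ell$ with respect to $(p,\phi)$. Its entries are $\lesssim\eta$ in absolute value.

Write stationarity in the variables $\pi$. It states that

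$$\sum_n\frac{a_n\Delta\pi_n}{2\hat p_n}+\sum_{l\text{ closed in }A^*}\frac{b_l\Delta u_l}{2|\hat\phi_l|}=0$$

identically in $\pi$. Subtracting this from the expansion of $\ell$ gives the polynomial identity

$$\ell(x)-\ell(\hat x)=\|M\Delta x\|^2+\sum_na_nh_n+\sum_lb_lk_l,\tag{15}$$

where

$$h_n=\Delta p_n-\frac{\Delta\pi_n}{2\hat p_n},\qquad k_l=\begin{cases}\Delta\phi_l-\dfrac{\Delta u_l}{2|\hat\phi_l|},&l\text{ closed in }A^*,\\ \Delta\phi_l,&l\text{ open in }A^*.\end{cases}$$

On $\Gamma^p$ we have $h_n=-(\Delta p_n)^2/(2\hat p_n)$. We claim that on $\Gamma_l^c\cup\Gamma_l^o$,

$$|k_l|\lesssim(\Delta\phi_l)^2+(\Delta u_l)^2.\tag{16}$$

First consider the curve for the true status of $l$. If $l$ is open, then $k_l=0$. If $l$ is closed, then $|k_l|\le(\Delta\phi_l)^2/(2|\hat\phi_l|)$, because $t|t|$ has a 2-Lipschitz derivative.

Next consider the curve for the wrong status. If $l$ is truly closed, then $(\Delta\phi_l)^2=|\hat u_l|$. If $l$ is truly open, then $(\Delta\phi_l)^2=|u_l|\ge|\hat u_l|-|\Delta u_l|$. In either case, regularity gives

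$$(\Delta\phi_l)^2+(\Delta u_l)^2\ge1/(16\beta^2).\tag{17}$$

Since $|k_l|\lesssim1$ on both curves, (16) follows.

Apply $\tilde E$ to (15). Using the measures of Definition 1, Lemma 1 and the bound $\sum_l[u_l]\lesssim\sum_n[\pi_n]$, we obtain

$$\tilde E\ell-\ell(\hat x)\ge(\kappa^{-1}-\beta^C\eta)\,\tilde E\|\Delta z\|^2\ge\frac1{2\kappa}\tilde E\|\Delta z\|^2\tag{18}$$

for every $Z\in\Omega(\mathcal A)$, once $C_0$ is large.

The matrix $(1,\hat z)(1,\hat z)^T$ is feasible and has value $\ell(\hat x)$. It is the only feasible matrix with $\tilde E\|\Delta z\|^2=0$, which proves statement 1.

If $A^*\notin\mathcal A'$, then $\mathcal A'$ prescribes the wrong status for some pipeline. By (17), every $Z\in\Omega(\mathcal A')\subset\Omega(\mathcal A)$ has $\tilde E\|\Delta z\|^2\ge\beta^{-C}$. For large $C_0$, (18) gives statement 2. ∎

## Appendix B. The Proofs of Corollaries 1 and 3

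*Proof of Corollary 1.* By (14), now $\eta\lesssim\tau\kappa/\sqrt K$. Substitute $\pi_n=p_n^2$ in (15), and apply the functional $\tilde E$ defined by any matrix $X$ feasible for $\xi_0(A^*)$. Its constraints give

$$\tilde Eh_n=-\frac{[p_n]}{2\hat p_n},\qquad\tilde Ek_l=-\frac{[\phi_l]}{2\hat\phi_l}\quad(l\text{ closed}),$$

and $\tilde Ek_l=[\phi_l]=0$ for open $l$. Also, $a_n=0$ unless $p_n$ is measured. Therefore

$$\tilde E\ell-\ell(\hat x)\ge(\beta^{-2}-\beta^C\eta)\sum_{p_n\text{ measured}}[p_n]+(\tau-\beta^C\eta)\sum_l[\phi_l]\ge0$$

for large $C_0$. Since $\hat\phi_l>0$ on closed pipelines, $\hat x$ satisfies the constraints of [1] and attains this bound. ∎

*Proof of Corollary 3.* Fix $A\ne A^*$, and suppose that some $Z\in\Omega(A)$ has $\tilde E\|M(x-x^*)\|^2=0$. Then every measured quantity has zero variance under $\tilde E$. Rounds (a) and (b) mark only variables of zero variance, because $\Gamma^p$ and $\Gamma_l^c$ are graphs of strictly increasing functions.

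For a round of type (c), use (10) and (11) with all variables centered at their means. They give $\sum_F\gamma_l\operatorname{Cov}(\phi_l,u_l)=0$. A measure on a strictly increasing graph has positive covariance unless it is a point mass. Hence each $u_l$ with $l\in F$ has zero variance, and (10) gives the same for the pressures in $U$.

Thus $Z$ has rank one and represents a state of $A$ with $Mx=Mx^*$, a contradiction. By compactness, there is $\delta>0$ with $\tilde E\|M(x-x^*)\|^2\ge\delta^2$ for all $A\ne A^*$ and $Z\in\Omega(A)$.

When $\|\bar\nu\|\le\delta/4$, the triangle inequality gives

$$\mu(A)\ge\xi(A)\ge9\delta^2/16\quad(A\ne A^*),\qquad\xi(A^*)\le\mu(A^*)\le\delta^2/16.$$

This event has probability tending to one, and the threshold in (4) tends to zero. ∎
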